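\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\id}{\mathds{1}}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{Mixed-dimensional quantum MacWilliams identity: A proof by exchanging two indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum codes on subsystems of unequal finite dimensions have two multivariate Shor-Laflamme enumerators, which are linked by the mixed-dimensional quantum MacWilliams identity of Gonz\'alez-Lociga and Ball. We prove this identity by evaluating a single sum. On a pair of matrix units, the two enumerators are the same expression with two indices exchanged, and this exchange acts on the variables as the MacWilliams substitution. Apart from bilinearity, the only input is that a square matrix with orthonormal rows has orthonormal columns. The proof covers all pairs of operators and all product error bases whose local factors are orthogonal, uniformly normalized and contain the identity. It involves no partial traces, subset counting, commutation relations or character sums. The known relations with the unitary and shadow enumerators follow from the same formula.
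\end{abstract}

\maketitle

\section{Introduction}

A quantum device may combine subsystems of different dimensions, for instance qubits and qutrits. The size of the support of an error then no longer says which kinds of subsystems are affected, and weight enumerators need separate variables for each local dimension. Linear programming bounds for codes on such a device rest on a MacWilliams identity for these multivariate polynomials.

The first quantum MacWilliams identity is due to Shor and Laflamme, who treated qubits \cite{ShorLaflamme}. Rains extended it to higher local dimension and introduced the unitary and shadow enumerators \cite{RainsWeight,RainsShadow,RainsInvariants}. Huber \textit{et al.}\ presented a proof that computes the overlap of two reduced operators in two ways \cite{Huber}. Gonz\'alez-Lociga and Ball adapted that method to unequal dimensions, indexing the coefficients by multisets of dimensions, and obtained the identity considered here \cite[Theorem 12]{GLB}. They point to an earlier mixed-dimensional version, with one pair of variables per subsystem, in \cite{NRS}.

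Other approaches are available. For error bases whose elements commute up to phases, MacWilliams identities follow from Fourier analysis on the error labels. This method was developed by Cao and Lackey \cite{CaoLackey} and by Lai \cite{Lai}, and Chakraborty and Albert give a version for displacement operators with unequal dimensions \cite{ChakrabortyAlbert}. Kubischta and Teixeira derive MacWilliams identities from changes of basis in intertwiner algebras \cite{KTIntrinsic}. They also recover the substitution of \cite{GLB} as a tensor product of one-site transforms \cite{KTSpin}. The latter paper explains the form of the transform, and takes as known that the enumerators defined by traces obey it.

In this work we compute one of the two enumerators directly, on matrix units. The second then needs no computation, since it is the first with two indices exchanged. This proves the theorem of \cite{GLB} for arbitrary finite local dimensions, arbitrary pairs of operators and every error basis allowed there.

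Our contribution is this short argument. The identities are known, and so are the ingredients. Lemma \ref{lem:completeness} is the standard completeness, or Fierz, relation for an operator basis. Multiplicativity of the enumerators under tensor products appears in \cite[Lemma III.2]{CaoLackey}, and our exchange of indices extends the familiar observation that the two enumerators agree on a pure state \cite[Lemma III.3]{CaoLackey}. The quantities $p_i$ and $q_i$ below are matrix elements of the identity and the swap on two copies of a subsystem. That viewpoint goes back to Rains \cite{RainsInvariants}, and Shi \textit{et al.}\ combine it with a reduction to product operators in their study of shadow enumerators \cite{Shi}.

Section \ref{sec:definitions} recalls the definitions. Section \ref{sec:macwilliams} contains the proof and compares it with the earlier ones. Section \ref{sec:identities}, which the proof does not need, treats the unitary and shadow enumerators.

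\section{Mixed-dimensional errors and multiset enumerators}\label{sec:definitions}

We follow the notation of \cite{GLB}. Fix $\mathbb{H}=\bigotimes_{i=1}^n\mathbb{C}^{D_i}$, write $[n]=\{1,\dots,n\}$, and let $\mathbb{D}$ be the set of values taken by the $D_i$. For each $i$, let $\mathcal{E}_i$ be a set of $D_i^2$ operators on $\mathbb{C}^{D_i}$ such that
\begin{equation}\label{eq:basis}
\id\in\mathcal{E}_i,\qquad \Tr(F^\dagger G)=D_i\,\delta_{FG}\quad\text{for all }F,G\in\mathcal{E}_i .
\end{equation}
The error basis $\mathcal{E}$ consists of the products $E=E_1\otimes\dots\otimes E_n$ with $E_i\in\mathcal{E}_i$, and $\supp E=\{i: E_i\neq\id\}$. The nice error bases of \cite{GLB} satisfy Eq.~\eqref{eq:basis}. They are also closed under multiplication up to phases, which we do not assume.

For $S\subseteq[n]$, let $\mathcal{D}(S)$ be the multiset $\{D_i: i\in S\}$. Put $\mathbf{N}=\mathcal{D}([n])$, and let $m_d(\mathbf{v})$ be the multiplicity of $d$ in a multiset $\mathbf{v}$.

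\begin{definition}\label{def:enumerators}
For operators $M,N$ on $\mathbb{H}$ and $\mathbf{v}\subseteq\mathbf{N}$, set
\begin{equation*}
A_{\mathbf{v}}=\sum_{\mathcal{D}(\supp E)=\mathbf{v}}\Tr(EM)\Tr(E^\dagger N),\qquad
B_{\mathbf{v}}=\sum_{\mathcal{D}(\supp E)=\mathbf{v}}\Tr(EME^\dagger N).
\end{equation*}
In the variables $\vec x=\{x_d\}_{d\in\mathbb{D}}$ and $\vec y=\{y_d\}_{d\in\mathbb{D}}$, the Shor-Laflamme enumerators are
\begin{equation*}
A_{MN}(\vec x,\vec y)=\sum_{\mathbf{v}\subseteq\mathbf{N}}A_{\mathbf{v}}\prod_{d\in\mathbb{D}}x_d^{m_d(\mathbf{N})-m_d(\mathbf{v})}y_d^{m_d(\mathbf{v})}
\end{equation*}
and the polynomial $B_{MN}(\vec x,\vec y)$ formed in the same way from the $B_{\mathbf{v}}$.
\end{definition}

The monomial attached to $\mathbf{v}=\mathcal{D}(S)$ is $\mu(S)=\prod_{i\notin S}x_{D_i}\prod_{i\in S}y_{D_i}$. The definition therefore says that
\begin{equation}\label{eq:sums}
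A_{MN}=\sum_{E\in\mathcal{E}}\mu(\supp E)\Tr(EM)\Tr(E^\dagger N),\qquad
B_{MN}=\sum_{E\in\mathcal{E}}\mu(\supp E)\Tr(EME^\dagger N).
\end{equation}

\section{The mixed-dimensional MacWilliams identity}\label{sec:macwilliams}

We need one fact about a single subsystem.

\begin{lemma}\label{lem:completeness}
If $\mathcal{E}_i$ satisfies Eq.~\eqref{eq:basis}, then for all labels $a,b,a',b'$ of the standard basis of $\mathbb{C}^{D_i}$,
\begin{equation*}
\sum_{F\in\mathcal{E}_i}\me{b}{F}{a}\me{b'}{F^\dagger}{a'}=D_i\,\delta_{ab'}\delta_{a'b}.
\end{equation*}
\end{lemma}

\begin{proof}
Form the $D_i^2\times D_i^2$ matrix whose row $F$ lists the entries of $F/\sqrt{D_i}$. Its rows are orthonormal by Eq.~\eqref{eq:basis}, hence so are its columns. Since $\me{b'}{F^\dagger}{a'}=\overline{\me{a'}{F}{b'}}$, the sum is $D_i$ times the inner product of the columns $(b,a)$ and $(a',b')$.
\end{proof}

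\begin{theorem}\label{thm:macwilliams}
Let the local error bases satisfy Eq.~\eqref{eq:basis}. For all operators $M,N$ on $\mathbb{H}$, Hermitian or not,
\begin{equation}\label{eq:macwilliams}
A_{MN}(\vec x,\vec y)=B_{MN}\left(\left\{\frac{x_d+(d^2-1)y_d}{d}\right\}_{d\in\mathbb{D}},\left\{\frac{x_d-y_d}{d}\right\}_{d\in\mathbb{D}}\right).
\end{equation}
\end{theorem}

\begin{proof}
Both sides are complex-bilinear in $(M,N)$, so we may take matrix units $M=\kb{a}{b}$ and $N=\kb{a'}{b'}$, where the strings $a,b,a',b'$ label the standard product basis of $\mathbb{H}$. Then
\begin{equation*}
\Tr(EM)\Tr(E^\dagger N)=\me{b}{E}{a}\me{b'}{E^\dagger}{a'},\qquad
\Tr(EME^\dagger N)=\me{b'}{E}{a}\me{b}{E^\dagger}{a'}.
\end{equation*}
Thus $B_{MN}$ is $A_{MN}$ with $b$ and $b'$ exchanged. Put
\begin{equation}\label{eq:pq}
p_i=\delta_{a_ib_i}\delta_{a'_ib'_i},\qquad q_i=\delta_{a_ib'_i}\delta_{a'_ib_i}.
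\end{equation}
Each term of $A_{MN}$ in Eq.~\eqref{eq:sums} is a product over subsystems, so the sum over $\mathcal{E}$ is a product of sums over the $\mathcal{E}_i$. In the $i$th sum, the identity contributes $x_{D_i}p_i$ and, by Lemma \ref{lem:completeness}, the other elements together contribute $y_{D_i}(D_iq_i-p_i)$. Hence
\begin{equation}\label{eq:product}
A_{MN}(\vec x,\vec y)=\prod_{i=1}^n\bigl[(x_{D_i}-y_{D_i})\,p_i+D_i\,y_{D_i}\,q_i\bigr].
\end{equation}
Exchanging $b$ and $b'$ exchanges $p_i$ and $q_i$. So $B_{MN}$ is the same product with the coefficients $x_d-y_d$ and $d\,y_d$ exchanged. The substitution in Eq.~\eqref{eq:macwilliams} exchanges them back, because
\begin{equation*}
\frac{x_d+(d^2-1)y_d}{d}-\frac{x_d-y_d}{d}=d\,y_d,\qquad d\cdot\frac{x_d-y_d}{d}=x_d-y_d. \qedhere
\end{equation*}
\end{proof}

\begin{remark}
The proofs in \cite{Huber,GLB} pass from $A$ to $B$ through the unitary enumerators. They use a Bloch expansion of the partial trace for $A$, a channel representation of it for $B$, a count of the subsets containing a given support, and a binomial resummation. Above, the factorization removes the last two steps. The exchange of indices replaces the first two by one application of Lemma \ref{lem:completeness}, and no intermediate enumerator appears.

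The Fourier proof \cite{CaoLackey,Lai} is also short. It expands the operators in the error basis, uses the commutation relations to evaluate conjugation by an error, and computes a character sum to pass to supports. To reach bases whose elements do not commute up to phases, it must be supplemented by a proof that the enumerators are independent of the basis. None of these steps occurs above, and independence of the basis can be read off from Eq.~\eqref{eq:product}. On the other hand, the Fourier method also handles complete enumerators, which distinguish the nonidentity local errors and which we do not treat.
\end{remark}

\section{Related enumerator identities}\label{sec:identities}

The other enumerators of \cite{GLB} are also complex-bilinear in $(M,N)$, and on matrix units they are also products of linear forms in $p_i,q_i$. To relate them it is enough to compare the coefficients of these forms. We continue to assume Eq.~\eqref{eq:basis}, and substitutions are made for all $d\in\mathbb{D}$ at once.

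\subsection{Unitary enumerators}

For $S\subseteq[n]$ let $\mathcal{A}'_S=\Tr\bigl(\Tr_{S^c}(M)\Tr_{S^c}(N)\bigr)$. The unitary enumerators are
\begin{equation*}
A'_{MN}(\vec x,\vec y)=\sum_{S\subseteq[n]}\mu(S)\,\mathcal{A}'_S,\qquad
B'_{MN}(\vec x,\vec y)=\sum_{S\subseteq[n]}\mu(S)\,\mathcal{A}'_{S^c}.
\end{equation*}
Collecting the terms with equal $\mathcal{D}(S)$ gives the multiset form used in \cite{GLB}. The following relations are from \cite{GLB}, and from \cite{RainsWeight} for equal dimensions.

\begin{corollary}\label{cor:unitary}
For all operators $M,N$ on $\mathbb{H}$, we have $A'_{MN}(\vec x,\vec y)=B'_{MN}(\vec y,\vec x)$ and
\begin{equation*}
A'_{MN}(\vec x,\vec y)=A_{MN}\left(\left\{x_d+\frac{y_d}{d}\right\},\left\{\frac{y_d}{d}\right\}\right),\qquad
B'_{MN}(\vec x,\vec y)=B_{MN}\left(\left\{x_d+\frac{y_d}{d}\right\},\left\{\frac{y_d}{d}\right\}\right).
\end{equation*}
\end{corollary}

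\begin{proof}
Take $M=\kb{a}{b}$ and $N=\kb{a'}{b'}$. A subsystem that is traced out of both operators contributes $p_i$ to $\mathcal{A}'_S$, and one that is kept contributes $q_i$. Therefore
\begin{equation}\label{eq:calligraphic}
\mathcal{A}'_S=\prod_{i\notin S}p_i\prod_{i\in S}q_i .
\end{equation}
Summing over $S$ gives $A'_{MN}=\prod_i(x_{D_i}p_i+y_{D_i}q_i)$ and $B'_{MN}=\prod_i(x_{D_i}q_i+y_{D_i}p_i)$, which proves the first relation. The stated substitution sends $x_d-y_d$ to $x_d$ and $d\,y_d$ to $y_d$. It therefore turns Eq.~\eqref{eq:product} into $A'_{MN}$ and, with $p_i$ and $q_i$ exchanged, turns $B_{MN}$ into $B'_{MN}$.
\end{proof}

\subsection{Shadow enumerator}

The shadow enumerator is
\begin{equation*}
S_{MN}(\vec x,\vec y)=\sum_{T\subseteq[n]}\mu(T)\sum_{S\subseteq[n]}(-1)^{|S\cap T^c|}\mathcal{A}'_S .
\end{equation*}
We recover the shadow identity of \cite[Sec.~IV\,A]{GLB}.

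\begin{corollary}\label{cor:shadow}
For all operators $M,N$ on $\mathbb{H}$,
\begin{equation*}
S_{MN}(\vec x,\vec y)=A_{MN}\left(\left\{\frac{(d-1)x_d+(d+1)y_d}{d}\right\},\left\{\frac{y_d-x_d}{d}\right\}\right).
\end{equation*}
\end{corollary}

\begin{proof}
On matrix units, Eq.~\eqref{eq:calligraphic} shows that the inner sum is $\prod_{i\notin T}(p_i-q_i)\prod_{i\in T}(p_i+q_i)$. Summing over $T$ gives
\begin{equation*}
S_{MN}(\vec x,\vec y)=\prod_{i=1}^n\bigl[(x_{D_i}+y_{D_i})\,p_i+(y_{D_i}-x_{D_i})\,q_i\bigr].
\end{equation*}
This is Eq.~\eqref{eq:product} after the stated substitution, which sends $x_d-y_d$ to $x_d+y_d$ and $d\,y_d$ to $y_d-x_d$.
\end{proof}

\section{Conclusions}

On matrix units, each subsystem contributes to a Shor-Laflamme enumerator a combination of the two possible pairings of four indices. Passing from $A$ to $B$ exchanges the pairings, and the MacWilliams substitution exchanges their coefficients $x_d-y_d$ and $d\,y_d$. The unitary and shadow enumerators are other combinations of the same two pairings. The argument never compares one subsystem with another, so unequal dimensions require no additional work, and the dimension multisets only record which subsystems share their variables.

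\end{document}
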